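\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\cfbh}{\texttt{cfBH}}
\newcommand{\retire}{\texttt{Retire}}
\newcommand{\renewal}{\texttt{Renew}}

\title{Iterated Selection by Prediction with One Calibration Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening is usually repeated: a model shortlists candidates, their outcomes
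are measured, and the model is retrained. Conformal selection controls the
false discovery rate (FDR) of the first shortlist. Its guarantee does not cover
the second, because the new model depends on the calibration data.
We show that, for binary outcomes, one calibration set supports any number of
adaptive rounds on a fixed library, with no splitting, no added noise and no
correction to the level. Two rules suffice: everything above the cutoff is
retired, and the remaining calibration nulls stay hidden from the learner.
The FDR of every round is then controlled in finite samples under
exchangeability. If the calibration units are sampled independently with a
known probability, control holds conditionally on the whole past. In that case
we also bound the pooled errors uniformly in time, and show that the power lost
per round on disjoint batches of sufficient quality does not grow with the
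number of rounds.
We then treat a stream of i.i.d.\ Poisson cohorts in which, after one fully
labeled cohort, only selected candidates reveal their outcomes. Replacing the
retired calibration records by these candidates, again kept hidden, gives
conditional FDR control in every period without weights or exploration.
\end{abstract}

\section{Introduction}

A laboratory that screens compounds, or a firm that screens applicants, seldom
does so once. Each shortlist produces new outcomes, the outcomes produce a new
model, and the model produces the next shortlist. For a single pass through
this loop, \citet{jin2023selection} gave a distribution-free way to limit
errors. Their method \cfbh{} applies the Benjamini--Hochberg (BH) procedure
\citep{benjamini1995} to conformal p-values computed from a labeled calibration
set. It requires a model that is independent of that set. From the second pass
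onward this fails, since the calibration set decided which outcomes the model
was trained on.

This paper concerns the whole loop. Each candidate has features $X$ and an
outcome $Y\in\{0,1\}$. We call it a \emph{hit} if $Y=1$ and a \emph{null}
otherwise. For a real response, $Y$ indicates whether the response exceeds an
observed threshold. In round $s=1,2,\dots$ an analyst with information $\cF_s$
chooses a model and a level $q_s\in(0,1)$, and receives a shortlist $\cR_s$.
We ask for
\begin{equation}\label{eq:goal}
\EE[\fdp_s\mid\cF_s]\le q_s\quad\text{for every } s,
\qquad
\fdp_s=\frac{\#\{\text{nulls in }\cR_s\}}{1\vee|\cR_s|},
\end{equation}
where $a\vee b=\max\{a,b\}$. This is the guarantee one would get by paying for
a new calibration set in every round. We obtain it from one initial set, in two
settings.

\paragraph{Iterative screening.}
In drug discovery, a fixed library is tested in batches and the model is
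refitted after each batch \citep{svensson2017}. Calibration compounds are drawn
at random, so most of them are inactive, and one would like to buy them only
once. We show that \cfbh{} can be rerun on them indefinitely, provided that the
units above each cutoff are retired and the remaining calibration nulls are
hidden from the learner. Under independent sampling of the calibration set,
\eqref{eq:goal} holds for every learner (Theorem~\ref{thm:main}). Under
exchangeability alone, the unconditional FDR of every round is controlled
(Theorem~\ref{thm:exch}).

\paragraph{Hiring over many periods.}
Here new candidates arrive in each period, and only those who are hired reveal
their outcomes \citep{lakkaraju2017}. The records are therefore biased by
earlier decisions, a difficulty that \citet{jin2023selection} raise in their
discussion. Reweighting does not apply, because a candidate below a
deterministic cutoff has no chance of being observed. We show that, for
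i.i.d.\ Poisson cohorts, the new hires can replace the calibration records that
their selection used up. If the current records are hidden from the learner,
\eqref{eq:goal} again holds in every period (Theorem~\ref{thm:renew}).

\subsection{Why naive reuse is insufficient}\label{sec:naive}

Given a ranked list that mixes untested units and calibration nulls, \cfbh{}
finds the longest prefix $B$ with
\begin{equation}\label{eq:pass}
\kappa\,\bigl(1+C(B)\bigr)\le q\,R(B)
\end{equation}
and shortlists its untested units (Appendix~\ref{app:cfbh}). Here $C(B)$ counts
the calibration nulls in $B$, $R(B)$ counts the untested units, and $\kappa$ is
roughly the ratio of the test and calibration sample sizes. We say that $B$
\emph{passes} if \eqref{eq:pass} holds.

Shortlists alone leak enough to break this rule. Let $q=0.1$, and let each unit
be a calibration unit with probability $1/2$, so that $\kappa=1$. Suppose the
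model has found nine untested hits and all other units are null. The analyst
lists the nine hits followed by one probe. A shortlist appears exactly when the
probe is untested. With probability above $0.999$, forty probes turn up ten
untested nulls. In round 41 the analyst lists these ten, the list passes, and
every discovery is false.

The usual remedy is to cut the calibration set into one fold per round. With
$T$ rounds this multiplies $\kappa$ by about $T$. By \eqref{eq:pass}, the
smallest possible shortlist then grows from $\kappa/q$ to about $T\kappa/q$.

\subsection{One-sided information and conformal p-values}

Look at what one run of \cfbh{} reveals. Above the cutoff, the analyst learns
that calibration nulls are scarce. This is the dangerous information, and the
attack above lives on it. Below the cutoff, the analyst learns only that every
longer prefix failed. That statement stays true if more nulls are moved into
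the calibration set.

Suppose now that everything above the cutoff is retired. The remaining
calibration and test units are in general no longer exchangeable given the
past, and the departure can become large. But it always has the same sign:
whatever the analyst has done, each remaining null is at least as likely to be
a calibration unit as it was at the start. This inequality is all that the
leave-one-out analysis of BH needs. The resulting proofs are short and lose
nothing in the level.

\subsection{Related work}

Multiple testing with conformal p-values was developed by \citet{bates2023} and
\citet{mary2022}, and for unobserved outcomes by \citet{rava2021} and
\citet{jin2023selection}. \citet{bai2024} allow the calibration data to help
choose the score. The closest method to ours is adaptive conformal selection
\citep{gui2025}, which follows the masking approach of \citet{lei2018}. We
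borrow its device of hiding which units are calibration nulls. It discards
units from the bottom of the ranking, learns from them, and ends with one
shortlist. Our protocol learns from the shortlists themselves, keeps the
unselected units eligible, and never has to end.

For general adaptive queries to a holdout set, the sample size must grow with
the number of queries in the worst case \citep{dwork2015,steinke2015}. We avoid
this because we need only a one-sided guarantee and because data are retired.
Three ingredients have precedents. Failed queries are known to be cheap
\citep{blum2015,nakkiran2018}, and a uniform p-value that failed one test can
be tested again conditionally \citep{foster2008}. Removing the data that a step
has used underlies sequential tolerance regions \citep{fraser1951} and some
private algorithms \citep{cohen2023}. Our analysis of a single round is the
leave-one-out argument of \citet{barber2020}. To our knowledge, it is new that
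the inequality this argument needs survives arbitrarily many adaptive step-up
rounds, and also survives renewal of the data. For coverage rather than FDR,
\citet{yang2026} study reuse of calibration cases across stages, and find that
each reused case can cost one rank when scores are fitted to it.

Known covariate shifts can be handled by weighting \citep{jin2023weighted},
including shifts caused by feedback \citep{fannjiang2022}. The streaming method
with feedback of \citet{sun2026} updates its calibration data with the outcomes
of selected and unselected candidates alike. When only selected outcomes are
seen, \citet{keswani2024} rely on exploration and \citet{gu2026} on estimated
local null risks. Theorem~\ref{thm:renew} uses neither.

\section{Methodology}

\subsection{Iterated selection from a library}

Consider a fixed library of $N$ units with arbitrary features and outcomes, and
let $\cH_0\subseteq[N]$ be its nulls. A random set $D\subseteq[N]$ has been
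measured and serves for calibration. The other units are \emph{untested}. The
set $D$ is held by the selection routine, and the analyst learns about it only
through Algorithm~\ref{alg:retire}. To \emph{retire} a unit is to tell the
analyst its outcome and whether it lies in $D$, and to exclude it from all later
lists. A unit that has not been retired is \emph{active}.

\begin{algorithm}[h]
\caption{\retire{}: iterated selection with one calibration set}
\label{alg:retire}
\begin{algorithmic}[1]
\REQUIRE Library features, calibration set $D$ with its outcomes, $\kappa>0$.
\STATE Give the analyst all features. Retire the calibration hits
$D\setminus\cH_0$.
\FOR{$s=1,2,\dots$}
\STATE (Optional) The analyst retires any active units, for instance to obtain
training data.
\STATE The analyst submits an ordered list $L_s$ of distinct active units and a
level $q_s$.
\STATE With $C(B)=|B\cap D|$ and $R(B)=|B\setminus D|$, let $G_s$ be the
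longest prefix of $L_s$ that satisfies \eqref{eq:pass} at level $q_s$. Set
$G_s=\varnothing$ if there is none.
\STATE Output the shortlist $\cR_s=G_s\setminus D$ and retire $G_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{history} $h_s$ is the ordered record of everything revealed before
$L_s$ is submitted. An \emph{analyst} is any rule that chooses each move from
what has been revealed so far and from auxiliary randomness independent of $D$.
We write $\cF_s$ for the $\sigma$-field generated by $h_s$ and this randomness.

The analyst may train on all calibration hits and all retired units, change the
model class, and list an unsuccessful unit again any number of times. Since the
library is fixed, the rule may even depend on all its outcomes. There are two
restrictions. The analyst may not use the identity of the active calibration
nulls, which rules out looking at the p-values of unselected units. And a
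shortlist that has been seen must be retired. The example in
Section~\ref{sec:naive} violates only the second restriction.

\subsection{Finite sample FDR control}

\begin{theorem}\label{thm:main}
Suppose each unit enters $D$ independently with probability $\pi\in(0,1)$, and
let $\kappa=(1-\pi)/\pi$. For every library and every analyst,
Algorithm~\ref{alg:retire} satisfies
\[
\EE[\fdp_s\mid\cF_s]\le q_s\quad\text{almost surely, for all } s\ge1.
\]
Consequently, for each $T\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\frac1T\sum_{s=1}^T(\fdp_s-q_s)\le\sqrt{\frac{\log(1/\delta)}{2T}}.
\]
\end{theorem}

The second statement says that the realized errors average out over rounds,
although all rounds share one calibration set.

The proof rests on a deterministic lemma. Fix the library and the auxiliary
randomness, so that $h_s$, $L_s$, $q_s$ and $G_s$ are functions of the
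calibration set. For $A\subseteq[N]$, let $G_s^*(A)$ be the longest prefix $B$
of $L_s(A)$ with
\begin{equation}\label{eq:star}
\kappa\,|B\cap A|\le q_s(A)\,\bigl(|B\setminus A|+1\bigr).
\end{equation}
The empty prefix always qualifies.

\begin{lemma}\label{lem:key}
Let $D\subseteq[N]$, and let $j\in\cH_0\setminus D$ be active when $L_s(D)$ is
submitted. Then
(i) $h_s(D\cup\{j\})=h_s(D)$, and
(ii) if $j\in G_s(D)$, then $G_s^*(D\cup\{j\})=G_s(D)$.
\end{lemma}

Part (i) says that an untested null which is still active could have been a
calibration unit all along without the analyst noticing. The converse is false:
moving an active null out of $D$ may turn an earlier failure into a pass. Hence
the past is an increasing event in the calibration indicators of the active
nulls, as in the correlation inequality of \citet{harris1960}. Part (ii) is the
usual leave-one-out property of BH. The proofs are in
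Appendices~\ref{app:key} and~\ref{app:main}. The same argument covers the
knockoff filter, and a calibration set that is enlarged between rounds
(Appendix~\ref{app:variants}).

\subsection{Extension to exchangeable data}

We next take $n$ calibration and $m$ test units, with $n$ and $m$ fixed, as in
\citet{jin2023selection}. The $N=n+m$ units are presented to the analyst in a
uniformly random order, so that their indices reveal nothing.

\begin{theorem}\label{thm:exch}
Suppose $(X_i,Y_i)_{i=1}^{n+m}$ are exchangeable and independent of the
auxiliary randomness, and let $\kappa=m/(n+1)$ in all rounds. For every analyst
and every stopping time $\sigma$ of $(\cF_s)$, Algorithm~\ref{alg:retire}
satisfies
\[
\EE\bigl[(\fdp_\sigma/q_\sigma)\,\ind\{\sigma<\infty\}\bigr]\le1.
\]
In particular, if $q_s\equiv q$, then $\EE[\fdp_s]\le q$ for every $s$.
\end{theorem}

A stopping time here is a round singled out after seeing the past, but before
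seeing that round's shortlist. The case $s=1$ with a fixed model is the
guarantee of \citet{jin2023selection} for their clipped score.
Theorem~\ref{thm:exch} says that the same p-values and the same BH threshold
remain valid in every later round. The proof is in Appendix~\ref{app:exch}.

\subsection{Errors of the whole campaign}

Control in each round does not imply FDR control for the union of the
shortlists. In a large library with no hits, an analyst who keeps trying new
lists will eventually receive a false shortlist. This would also happen with a
new calibration set in every round. What does hold is a bound in which empty
rounds cost only a logarithm.

\begin{theorem}\label{thm:pooled}
In the setting of Theorem~\ref{thm:main}, suppose $q_s\le q$ for all $s$. Over
the first $T$ rounds, let $R_T$ be the number of shortlisted units, $F_T$ the
number of nulls among them, and $S_T$ the number of nonempty shortlists. For
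any $\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F_T\le(1+\varepsilon)\,q\,R_T
+\frac{2(1+\varepsilon)}{\varepsilon\pi}
\Bigl(S_T\log T+\log\frac4\delta\Bigr)
\qquad\text{for all } T\ge1.
\]
\end{theorem}

The campaign may therefore be stopped at any time. Its pooled false discovery
proportion is at most about $q$ once the average nonempty shortlist is much
larger than $\log(4T/\delta)/(q\pi)$. The proof (Appendix~\ref{app:pooled})
combines Lemma~\ref{lem:key} with an exponential supermartingale of the kind
used by \citet{katsevich2020}.

\subsection{Power analysis}

The leaked information is conservative, so one may fear that it accumulates
until nothing passes. We show that its cost per round stays bounded. For a set
$B$ of active units, put
\[
v(B)=(1-\pi)\,|B\cap\cH_0|,\qquad r(B)=|B\setminus\cH_0|+v(B).
\]
If the nulls of $B$ were sampled afresh, these would be the expected numbers of
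untested nulls and of untested units in $B$. For $\varepsilon\in(0,1]$, call $B$
\emph{$\varepsilon$-good} if $v(B)\le(1-\varepsilon)\,q\,r(B)$. It suffices that
at most a fraction $(1-\varepsilon)q$ of $B$ be null.

\begin{theorem}\label{thm:power}
In the setting of Theorem~\ref{thm:main}, let $q_s\equiv q$. For each $s$, let
$B_s$ be an $\varepsilon$-good prefix of $L_s$, possibly empty, determined by
$\cF_s$ and the library's outcomes. Suppose the $B_s$ are pairwise disjoint.
For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{s\le T:\;B_s\not\subseteq G_s} r(B_s)
\le\frac{4}{\varepsilon^2q\pi}
\Bigl(2\sum_{s=1}^T\log\bigl(e(|G_s|+2)\bigr)+\log\frac1\delta\Bigr)
\qquad\text{for all } T\ge1.
\]
\end{theorem}

The left side is the total size of the good batches that were not fully
shortlisted. Per round, the bound is of order $1/(\varepsilon^2q\pi)$ times the
logarithm of the batch size, for any learner and any $T$. For comparison, even
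a single run of \cfbh{} cannot return fewer than $(1-\pi)/(q\pi)$ units, and
splitting multiplies that limit by about $T$. Disjointness matters only after a
miss, since a successful $B_s$ is retired. It prevents one unlucky batch from
being counted repeatedly. The proof, a description-length argument in the
spirit of \citet{dwork2015}, is in Appendix~\ref{app:power}.

\section{Selection when only selected outcomes are observed}

\subsection{A calibration set that renews itself}

In a library, a retired region is never needed again. In hiring, next year's
best applicants resemble this year's, so the retired records must be replaced.
The selection provides replacements in exactly the right place: the region
whose records are used up is the region where new outcomes are observed.

Let $P$ be an unknown law on $\cX\times\{0,1\}$, where $\cX$ is a standard Borel
space. The cohorts $\Pi_0,\Pi_1,\dots$ are independent. Each consists of a
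Poisson$(\lambda)$ number of i.i.d.\ draws from $P$, and $\lambda$ need not be
known. All outcomes in $\Pi_0$ are observed. The routine keeps a hidden
\emph{archive} of labeled records, and $C_y(B)$ denotes the number of archived
records with $X\in B$ and $Y=y$. A set $B\subseteq\cX$ now \emph{passes} at
level $q$ if
\begin{equation}\label{eq:pass2}
\frac{1+C_0(B)}{1+C_0(B)+C_1(B)}\le q .
\end{equation}
Related rules for a single threshold appear in \citet{rava2021} and
\citet{angelopoulos2026}. Our concern is what happens under feedback.

\begin{algorithm}[h]
\caption{\renewal{}: selection with a self-renewing calibration set}
\label{alg:renew}
\begin{algorithmic}[1]
\REQUIRE A labeled cohort $\Pi_0$, which is the initial archive.
\FOR{$s=1,2,\dots$}
\STATE The analyst submits a level $q_s$ and a finite chain
$B_{s,1}\subseteq\dots\subseteq B_{s,K_s}\subseteq\cX$, such as upper level
sets of the current model.
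\STATE Announce the largest index whose set passes \eqref{eq:pass2} at level
$q_s$, and call that set $G_s$. If there is none, announce $0$ and set
$G_s=\varnothing$.
\STATE (Optional) The analyst names an audit set $O_s$. Put $U_s=G_s\cup O_s$.
\STATE Cohort $\Pi_s$ arrives. Its members in $G_s$ form the shortlist $\cR_s$.
Outcomes are observed only in $U_s$.
\STATE Hand the archived records in $U_s$ to the analyst, and replace them by
the records of $\Pi_s$ in $U_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The history $h_s$ consists of the announced indices, the records handed over,
and the features of the members of each $\Pi_r$ outside $U_r$, for $1\le r<s$.
The analyst's choices are measurable functions of what has been revealed and of
independent auxiliary randomness. Indicators of chosen sets are jointly
measurable in these and in $x$. We define $\cF_s$ as before.

The analyst may not otherwise use the records now in the archive, not even
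their number. Thus each new record serves first for calibration and then for
training. Taking $O_s=\varnothing$ gives the pure selective-label problem, in
which no outcome of a rejected candidate is ever seen.

\subsection{Finite sample FDR control}

Write $\varphi(B)=P(Y=0\mid X\in B)$, with $\varphi(B)=0$ if $P(X\in B)=0$, and
$\mu_y(B)=\lambda P(X\in B,Y=y)$.

\begin{theorem}\label{thm:renew}
For i.i.d.\ Poisson cohorts with any $P$ and $\lambda>0$, and for every analyst,
Algorithm~\ref{alg:renew} satisfies
\[
\EE[\fdp_s\mid\cF_s]\le\EE[\varphi(G_s)\mid\cF_s]\le q_s
\quad\text{almost surely, for all } s\ge1.
\]
For each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\sum_{s=1}^T(\fdp_s-q_s)\le\sqrt{\frac{2\log(2/\delta)}{T}}.
\]
\end{theorem}

After many periods, the archive is a patchwork of cohorts whose boundaries were
chosen from the data. In general it is not a sample from $P$. The next lemma
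says that, given the history, it has at least as many nulls and at most as many
hits as a fresh cohort, in the sense needed for a leave-one-out argument. We
regard the archive as a counting measure.

\begin{lemma}\label{lem:mecke}
Let $H$ and $A$ be the history and the archive at the start of round $s$, with
the auxiliary randomness fixed. For every measurable $g\ge0$,
\begin{align}
\EE\int g(H,A+\delta_{(x,0)},x)\,\mu_0(dx)
&\le\EE\sum_{(x,0)\in A}g(H,A,x),\label{eq:m0}\\
\EE\sum_{(x,1)\in A}g(H,A-\delta_{(x,1)},x)
&\le\EE\int g(H,A,x)\,\mu_1(dx).\label{eq:m1}
\end{align}
\end{lemma}

For a fresh cohort independent of $H$, both are equalities. The proofs are in
Appendices~\ref{app:mecke} and~\ref{app:renew}.

\subsection{Power}

Without audits the loop can stall, because a region with unlucky records is not
selected and hence not renewed. We show that this takes exponentially long if a
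good region stays in the chain, and that auditing after a miss limits the
long-run rate of misses. Let $q_s\equiv q\le1/2$, $\rho=q/(1-q)$ and
$\varepsilon\in(0,1]$. In this section $B\subseteq\cX$ is
\emph{$\varepsilon$-good} if $\mu_0(B)\le(1-\varepsilon)\rho\,\mu_1(B)$, and we
put $I(B)=\varepsilon^2\rho\,\mu_1(B)/6$.

\begin{prop}\label{prop:power2}
In the setting of Theorem~\ref{thm:renew}, let $q_s\equiv q\le1/2$.

(i) If a fixed $\varepsilon$-good set $B$ belongs to every submitted chain,
then, with or without audits,
$\PP(B\subseteq G_s\text{ for all }s\le T)\ge1-2Te^{-I(B)}$.

(ii) Suppose each chain has at most $K$ sets. Suppose the analyst marks one of
them as a target $B_s$ on submission, and audits it whenever
$B_s\not\subseteq G_s$. For any $\delta\in(0,1)$, with probability at least
$1-\delta$, for all $T\ge1$,
\[
\sum_{s\le T} I(B_s)\,
\ind\{B_s\text{ is $\varepsilon$-good},\ B_s\not\subseteq G_s\}
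\le T\log\bigl(6(K+1)\bigr)+\log\frac1\delta .
\]
\end{prop}

In (ii), consider the periods that miss a good target containing at least $b$
expected hits. Their long-run fraction is at most
$6\log(6(K+1))/(\varepsilon^2\rho b)$, however the targets are learned. The
proof is in Appendix~\ref{app:power2}.

\section{Discussion}

Conformal selection needs less than exchangeability. It needs each null to be
at least as likely to sit in the calibration set as the design prescribes. This
weaker property survives the feedback that the procedure itself creates, as
long as the data above the cutoff are retired or renewed. One calibration set
can therefore serve a whole campaign.

The results have limits. They require the hit status of calibration units to be
observed, so they do not cover the missing-threshold and counterfactual
examples of \citet{jin2023selection}. The conditional guarantees use
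independent or Poisson sampling; for fixed sample sizes we prove only
Theorem~\ref{thm:exch}. The exact guarantees are per round, and the bound for
the pooled shortlist has a remainder. Algorithm~\ref{alg:renew} removes the
bias caused by its own selections, but not a drift in $P$. Finally, our
analysis is theoretical, and the constants in the power bounds are not tuned.

\appendix

\section{Connections to the literature}

\subsection{Each round is a run of \cfbh}\label{app:cfbh}

Take $\kappa=m/(n+1)$ and $q\in(0,1)$. For an untested unit $j$ on the list,
put
\[
p_j=\frac{1+\#\{\text{calibration nulls listed before } j\}}{n+1},
\]
and put $p_j=1$ for the rest of the $m$ original test units. On the list, these
are the deterministic conformal p-values of \citet{jin2023selection} for a
clipped score, with unlisted calibration units ranked last.

If a prefix $B$ passes, its $R(B)$ untested units have
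$p_j\le(1+C(B))/(n+1)\le qR(B)/m$, so BH selects them. Conversely, suppose BH
selects $k\ge1$ units. They are listed because $q<1$. They are the first $k$
untested units because $p_j$ is nondecreasing along the list. The prefix $B$
ending at the last of them has $R(B)=k$ and $(1+C(B))/(n+1)\le qk/m$, so it
passes. Hence BH and rule \eqref{eq:pass} give the same shortlist.

\subsection{Knockoffs and growing calibration sets}\label{app:variants}

The proof of Theorem~\ref{thm:main} uses the law of $D$ only through
inequality \eqref{eq:odds} below, and it does not use that the listed members
of $D$ are null. This gives two variants.

First, let $W_1,\dots,W_N$ be nonzero knockoff statistics \citep{barber2015}.
That is, given all magnitudes and the non-null signs, the null signs are
independent and uniform. Take $D=\{j:W_j<0\}$ and $\kappa=1$. Show the analyst
the magnitudes, retire nothing at the start, and reveal only signs on
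retirement. Lemma~\ref{lem:key} and \eqref{eq:odds} hold conditionally on the
magnitudes. So the knockoff+ filter can be rerun on the remaining variables, in
adaptively chosen orders, with \eqref{eq:goal} in every round.

Second, give the units i.i.d.\ Unif$[0,1]$ variables $u_j$. Let the analyst
choose nondecreasing rates $\pi_s\in(0,1)$ from the past. In round $s$, use
$D_s=\{j:u_j\le\pi_s\}$ and $\kappa_s=(1-\pi_s)/\pi_s$, retiring the new
calibration hits before the list is submitted. By the induction in
Appendix~\ref{app:key}, lowering $u_j$ for an active null $j$ leaves the history
unchanged. For fixed $(u_i)_{i\ne j}$, the values of $u_j$ that produce a given
history therefore form an interval starting at $0$. Its part above $\pi_s$ is at
most $\kappa_s$ times as long as its part below. This gives \eqref{eq:odds} for
$D_s$ and $\kappa_s$, and hence \eqref{eq:goal}.

\section{Technical proofs}

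We condition on the auxiliary randomness throughout. If the analyst's rule is
specified only on histories that can occur, we extend it by arbitrary legal
moves to all other histories. We use Ville's inequality: a nonnegative
supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.
We also use the Azuma--Hoeffding inequality in the following form. If each of
$T$ adapted increments has nonpositive conditional mean and conditionally lies
in an interval of length one, their sum exceeds $t>0$ with probability at most
$e^{-2t^2/T}$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
(i) We compare the runs with $D$ and $D\cup\{j\}$, move by move. They start with
the same calibration hits, because $j$ is null. Suppose they agree up to some
move before the submission of $L_s$. The analyst then makes the same move in
both.

If the move retires a set, that set does not contain $j$, so the same
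information is revealed. If the move submits a list, let $G$ be the result
under $D$, so that $j\notin G$. Adding $j$ to $D$ leaves $C(G)$ and $R(G)$
unchanged, so $G$ still passes if it is nonempty. Every longer prefix failed
under $D$. Adding $j$ can only increase its $C$ and decrease its $R$, so it
still fails. The result is again $G$, and retiring it reveals the same
information. This completes the induction.

(ii) Let $A=D\cup\{j\}$. By (i), round $s$ has the same list and level under $A$
and $D$. For a prefix $B$ containing $j$, we have $|B\cap A|=|B\cap D|+1$ and
$|B\setminus A|+1=|B\setminus D|$. So \eqref{eq:star} for $A$ is the same
inequality as \eqref{eq:pass} for $D$. The prefix $G_s(D)$ and all longer
prefixes contain $j$. The former passes and the latter fail, so
$G_s^*(A)=G_s(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $A\subseteq[N]$ define
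\[
w_{s,j}(A)=\frac{\ind\{j\in G_s^*(A)\cap A\}}{1\vee|G_s^*(A)\cap A|},
\qquad\text{so that}\qquad \sum_{j\in A}w_{s,j}(A)\le1 .
\]
Let $d\subseteq[N]$ be a value of $D$, and let $j\in\cR_s(d)\cap\cH_0$. By
Lemma~\ref{lem:key}(ii) and \eqref{eq:pass},
\[
w_{s,j}(d\cup\{j\})=\frac1{1+|G_s(d)\cap d|}
\ge\frac{\kappa}{q_s(d)\,|\cR_s(d)|}.
\]
Summing over such $j$ gives the deterministic bound
\begin{equation}\label{eq:loo}
\frac{\fdp_s(d)}{q_s(d)}
\le\frac1\kappa\sum_{j\in\cR_s(d)\cap\cH_0}w_{s,j}(d\cup\{j\}).
\end{equation}

Fix a history $h$ of positive probability, and let
$\nu(d)=\PP(D=d\mid h_s=h)$. For $j\notin d$ we have
$\PP(D=d)=\kappa\,\PP(D=d\cup\{j\})$. If $j$ is a null that is active in $h$,
Lemma~\ref{lem:key}(i) shows that $h_s(d)=h$ implies $h_s(d\cup\{j\})=h$.
Therefore
\begin{equation}\label{eq:odds}
\nu(d)\le\kappa\,\nu(d\cup\{j\})
\qquad\text{for every active null } j \text{ and every } d\not\ni j .
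\end{equation}
The map $(d,j)\mapsto(d\cup\{j\},j)$ is injective on pairs with $j\notin d$.
Combining \eqref{eq:loo} and \eqref{eq:odds},
\[
\EE\Bigl[\frac{\fdp_s}{q_s}\Bigm|h_s=h\Bigr]
\le\sum_{d:\,\nu(d)>0}\ \sum_{j\in\cR_s(d)\cap\cH_0}
\nu(d\cup\{j\})\,w_{s,j}(d\cup\{j\})
\le\sum_A\nu(A)\sum_{j\in A}w_{s,j}(A)\le1 .
\]
Since $q_s$ is determined by $h$, this proves the first claim. The second
follows from the Azuma--Hoeffding inequality, because $\fdp_s\in[0,1]$ is
$\cF_{s+1}$-measurable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

\begin{proof}
By exchangeability, the law of the reordered data given the random permutation
does not depend on the permutation. So, given the reordered library, $D$ is
uniform among the subsets of size $n$. We condition on this library.

Regard $\sigma$ as a function of the calibration set, with $\{\sigma=s\}$
determined by $h_s$. Put $w_j(A)=w_{\sigma(A),j}(A)$ if $\sigma(A)<\infty$, and
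$w_j(A)=0$ otherwise. Then $\sum_{j\in A}w_j(A)\le1$. Suppose $\sigma(d)=s$ and
$j\in\cR_s(d)\cap\cH_0$. Lemma~\ref{lem:key}(i) gives $\sigma(d\cup\{j\})=s$,
and hence $w_j(d\cup\{j\})=w_{s,j}(d\cup\{j\})$. By \eqref{eq:loo},
\begin{align*}
\EE\Bigl[\frac{\fdp_\sigma}{q_\sigma}\ind\{\sigma<\infty\}\Bigr]
&\le\frac1{\kappa\binom Nn}\sum_{|d|=n}\sum_{j\notin d}w_j(d\cup\{j\})
=\frac1{\kappa\binom Nn}\sum_{|A|=n+1}\sum_{j\in A}w_j(A)\\
&\le\frac{\binom N{n+1}}{\kappa\binom Nn}=\frac m{\kappa(n+1)}=1. \qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pooled}}\label{app:pooled}

\begin{proof}
Put $a=\varepsilon\pi/(1+\varepsilon)$ and $b=\varepsilon(1-\pi)$, so that
$b/a=(1+\varepsilon)\kappa$. We have $e^a\le1/(1-a)=(1+\varepsilon)/(1+b)$ and
$e^{-b}\le1/(1+b)$. Hence
\begin{equation}\label{eq:ab}
(1-p)e^a+pe^{-b}\le(1-\pi)e^a+\pi e^{-b}\le1
\qquad\text{for all } p\in[\pi,1].
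\end{equation}

Condition on $\cF_s$. By \eqref{eq:odds}, an active null lies in $D$ with
probability at least $\pi$ given the membership of all other units. By
averaging, the same holds given only the membership of the units listed before
it. Let $F(B)=|(B\cap\cH_0)\setminus D|$. Listed hits contribute to neither $F$
nor $C$. So \eqref{eq:ab} shows that $\exp(aF(B)-bC(B))$ is a supermartingale as
$B$ runs through the prefixes of $L_s$. By Ville's inequality, the
$\cF_{s+1}$-measurable variable $Z_s=aF(G_s)-bC(G_s)$ satisfies
$\PP(Z_s\ge z\mid\cF_s)\le e^{-z}$ for $z\ge0$.

Let $Z_s'=\max\{Z_s-2\log s,0\}$. Then
\[
\EE[e^{Z_s'/2}\mid\cF_s]
\le1+\int_0^\infty\tfrac12e^{z/2}\,s^{-2}e^{-z}\,dz=1+s^{-2}.
\]
Also $\prod_{s\ge1}(1+s^{-2})\le2\prod_{s\ge2}(1-s^{-2})^{-1}=4$. Apply Ville's
inequality to $\prod_{s\le T}e^{Z_s'/2}/(1+s^{-2})$. With probability at least
$1-\delta$, we get $\sum_{s\le T}Z_s'\le2\log(4/\delta)$ for all $T$.

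An empty shortlist has $G_s=\varnothing$ and $Z_s=0$. On the event above,
therefore,
\[
aF_T-b\sum_{s\le T}C(G_s)\le2S_T\log T+2\log(4/\delta).
\]
Divide by $a$ and use $\kappa C(G_s)\le q|\cR_s|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
For a set $B$ of active units, put
\[
\Delta(B)=C(B)-\pi|B\cap\cH_0|,\qquad
\xi(B)=\frac\varepsilon2\Delta(B)-\frac{\varepsilon^2}4\pi v(B).
\]

\emph{Step 1: a miss makes $\xi$ large.} Dropping the argument $B$, we have
$R=r-\Delta$ and $\kappa C=\kappa\Delta+v$. If $B$ is $\varepsilon$-good and
fails \eqref{eq:pass}, then
$(\kappa+q)\Delta>qr-v-\kappa\ge\varepsilon qr-\kappa$. Since
$\kappa\le\kappa+q\le1/\pi$, this gives $\Delta>\pi\varepsilon qr-1$. Together
with $v\le qr$,
\begin{equation}\label{eq:miss}
\xi(B)\ge\varepsilon^2q\pi\,r(B)/4-1/2 .
\end{equation}

\emph{Step 2: scripted campaigns.} A \emph{script} is a finite sequence
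$u=(k_s,\eta_s)_{s\le T}$ with $T\ge1$, $k_s\in\{0,1,\dots\}$ and
$\eta_s\in\{0,1\}$. In the campaign with script $u$, the test \eqref{eq:pass} is
never performed. Instead $G_s$ consists of the first $k_s$ listed units, or the
whole list if it is shorter. The analyst's rule and the rule defining $B_s$ are
unchanged, except that we set $B_s=\varnothing$ if it is undefined or meets an
earlier $B_{s'}$. Let $M_u=\exp(\sum_{s\le T}\eta_s\xi(B_s))$, computed in this
campaign.

We claim that $\EE M_u\le1$. Condition on the calibration hits. Consider an
observer who learns whether a unit is in $D$ when it is retired, and who also
inspects $B_s$ when $L_s$ is submitted. In a scripted campaign, each set to be
inspected is determined by what the observer has already seen. So the
membership indicators of the uninspected nulls remain i.i.d.\ Bernoulli$(\pi)$.
The set $B_s$ is active and disjoint from the earlier $B_{s'}$, so none of its
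nulls has been inspected.

Given the observer's information, $\Delta(B_s)$ is thus a sum of independent
centered variables in $[-1,1]$ with total variance $\pi v(B_s)$. Using
$e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{\xi(B_s)}$ is at most
$1$. Iterating proves the claim.

\emph{Step 3: a union bound.} Give $u$ the weight
$\gamma_u=\prod_{s\le T}\{4(k_s+1)(k_s+2)\}^{-1}$. Scripts of length $T$ have
total weight $2^{-T}$, so $\sum_u\gamma_u=1$. By Markov's inequality for
$\sum_u\gamma_uM_u$, with probability at least $1-\delta$ we have
$M_u\le1/(\delta\gamma_u)$ for every $u$.

On this event, fix $T$ and take $k_s=|G_s|$ and
$\eta_s=\ind\{B_s\not\subseteq G_s\}$ from the actual campaign. The campaign
with this script coincides with the actual one through round $T$. If
$\eta_s=1$, then $B_s$ is longer than $G_s$ and so fails. By \eqref{eq:miss},
\[
\frac{\varepsilon^2q\pi}4\sum_{s\le T}\eta_s\,r(B_s)
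\le\log\frac1\delta+\sum_{s\le T}\Bigl(\frac12+\log4+2\log(|G_s|+2)\Bigr).
\]
Since $1/2+\log4<2$, the result follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mecke}}\label{app:mecke}

We use the Mecke equation \citep[Theorem~4.1]{last2017}. For a Poisson process
$\omega$ with finite intensity measure $\Lambda$ and measurable $f\ge0$, it
states that
\[
\EE\sum_{z\in\omega}f(\omega,z)=\EE\int f(\omega+\delta_z,z)\,\Lambda(dz).
\]
Sums over points are taken with multiplicity.

\begin{proof}
Let $\omega$ consist of the points $(x,y,a)$ with $(x,y)\in\Pi_a$ and
$0\le a<s$. It is a Poisson process with intensity $\mu_y(dx)$ for each $(y,a)$,
and $H$ and $A$ are functions of $\omega$. Put $U_0=\cX$ and
$\ell(x,H)=\max\{a<s:x\in U_a\}$. The archive $A(\omega)$ consists of the records
of those points $(x,y,a)\in\omega$ that have $a=\ell(x,H(\omega))$.

\emph{Invariance.} Let $a=\ell(x,H(\omega))$. Obtain $\omega'$ from $\omega$ by
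adding $(x,0,a)$, or by deleting a point $(x,1,a)$. We claim that
$H(\omega')=H(\omega)$, and that $A(\omega')$ is $A(\omega)$ with the
corresponding record added or deleted.

The set $U_a$ is chosen before cohort $a$ arrives, and $x\in U_a$. So the
modified record is not shown to the analyst in round $a$. After that round
(or initially, if $a=0$), the histories agree and the archives differ by this
one record.

Suppose this is still true at the start of a round $r$ with $a<r<s$. In the run
on $\omega$ we have $x\notin U_r$, and hence $x\notin G_r$. So the counts in
$G_r$ agree in the two runs. All sets with a larger index failed under $\omega$,
and they still fail with one more null or one fewer hit. Both runs thus
announce the same index, choose the same $U_r$, and reveal the same data. The
claim follows by induction.

\emph{Proof of \eqref{eq:m0}.} Define
\[
f(\omega,x,a)=\ind\{a=\ell(x,H(\omega))\}\,g(H(\omega),A(\omega),x).
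\]
By the Mecke equation, the right side of \eqref{eq:m0} is
\[
\EE\sum_{(x,0,a)\in\omega}f(\omega,x,a)
=\EE\int\sum_{a<s}f(\omega+\delta_{(x,0,a)},x,a)\,\mu_0(dx).
\]
Keep only the term $a=\ell(x,H(\omega))$. By invariance it equals
$g(H,A+\delta_{(x,0)},x)$, which proves \eqref{eq:m0}.

\emph{Proof of \eqref{eq:m1}.} If $(x,1,a)\in\omega$ is archived, invariance
gives $g(H,A-\delta_{(x,1)},x)=f(\omega-\delta_{(x,1,a)},x,a)$. Adding the
nonnegative terms for the other hits in $\omega$, the left side of \eqref{eq:m1}
is at most
\[
\EE\sum_{(x,1,a)\in\omega}f(\omega-\delta_{(x,1,a)},x,a)
=\EE\int\sum_{a<s}f(\omega,x,a)\,\mu_1(dx)
=\EE\int g(H,A,x)\,\mu_1(dx). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:renew}}\label{app:renew}

\begin{proof}
Fix $s$ and put $\rho=q_s/(1-q_s)$. The chain and $\rho$ are functions of $H$.
For an archive $A$, let $G(A)$, $G'(A)$ and $G''(A)$ be the sets of largest
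index in the chain that satisfy, respectively,
\[
1+C_0\le\rho\,C_1,\qquad 1+C_0\le\rho\,(C_1+1),\qquad C_0\le\rho\,(C_1+1).
\]
Counts are taken in $A$, and each set is $\varnothing$ if nothing qualifies.
The first inequality is \eqref{eq:pass2}, so $G(A)=G_s$. If a set of the chain
contains $x$, so does every set of larger index. As in
Lemma~\ref{lem:key}(ii), it follows that
\begin{align}
(x,1)\in A,\ x\in G(A)&\ \Longrightarrow\ G'(A-\delta_{(x,1)})=G(A),
\label{eq:g1}\\
x\in G'(A)&\ \Longrightarrow\ G''(A+\delta_{(x,0)})=G'(A).\label{eq:g2}
\end{align}

Apply \eqref{eq:m1} with $g=\ind\{x\in G',\ \mu_1(G')=0\}$. With \eqref{eq:g1},
this gives $\EE[C_1(G)\ind\{\mu_1(G)=0\}]=0$. A passing set has $C_1\ge1$. So,
almost surely, $G=\varnothing$ or $\mu_1(G)>0$. Define the odds
$\psi(B)=\mu_0(B)/\mu_1(B)$ if $\mu_1(B)>0$, and $\psi(B)=0$ otherwise. Then
$\varphi(G)=\psi(G)/(1+\psi(G))$ almost surely.

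Let $W\ge0$ be a bounded function of $H$. We have
\[
\EE\Bigl[W\frac{\psi(G)}\rho\Bigr]
\le\EE\Bigl[W\frac{\psi(G)\,C_1(G)}{1+C_0(G)}\Bigr]
\le\EE\Bigl[W\frac{\psi(G')\,\mu_1(G')}{1+C_0(G')}\Bigr]
\le\EE\Bigl[W\frac{\mu_0(G')}{1+C_0(G')}\Bigr]
\le\EE\Bigl[W\frac{C_0(G'')}{1\vee C_0(G'')}\Bigr].
\]
The first inequality holds because $G$ passes or is empty. For the second,
write $C_1(G)=\sum_{(x,1)\in A}\ind\{x\in G\}$, and use \eqref{eq:g1} and
\eqref{eq:m1} with $g=W\ind\{x\in G'\}\psi(G')/(1+C_0(G'))$. The third follows
from the definition of $\psi$. For the fourth, write
$\mu_0(G')=\int\ind\{x\in G'\}\,\mu_0(dx)$, and use \eqref{eq:g2} and
\eqref{eq:m0} with $g=W\ind\{x\in G''\}/(1\vee C_0(G''))$.

The last expectation is at most $\EE W$. As $W$ is arbitrary,
$\EE[\psi(G_s)\mid\cF_s]\le\rho$. The function $t\mapsto t/(1+t)$ is increasing
and concave, so Jensen's inequality gives
$\EE[\varphi(G_s)\mid\cF_s]\le\rho/(1+\rho)=q_s$.

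Let $\cG_s\supseteq\cF_s$ be generated by $\Pi_0,\dots,\Pi_{s-1}$ and the
auxiliary randomness. Given $\cG_s$ and $|\cR_s|$, each selected candidate is
null with probability $\varphi(G_s)$. Hence
$\EE[\fdp_s\mid\cG_s]\le\varphi(G_s)$, and the first claim follows.

For the second claim, apply the Azuma--Hoeffding inequality to
$\fdp_s-\varphi(G_s)$ along $(\cG_s)$, and to $\varphi(G_s)-q_s$ along
$(\cF_s)$. Each of the two sums exceeds $\sqrt{T\log(2/\delta)/2}$ with
probability at most $\delta/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:power2}}\label{app:power2}

\begin{proof}
Let $t=\varepsilon/3$. For an $\varepsilon$-good $B$, put
$\xi(B)=t(C_0(B)-\rho C_1(B))+I(B)$, and put $\xi(B)=0$ for other sets. Suppose
$B$ is $\varepsilon$-good and the counts come from a fresh cohort. Since
$\rho\le1$,
\[
\log\EE e^{t(C_0-\rho C_1)}=\mu_0(e^t-1)+\mu_1(e^{-t\rho}-1)
\le-t\varepsilon\rho\mu_1+\tfrac32t^2\rho\mu_1=-I(B).
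\]
So $\EE e^{\xi(B)}\le1$. If an $\varepsilon$-good $B$ fails, then
$C_0-\rho C_1>-1$, and hence $\xi(B)\ge I(B)-1/3$.

(i) By Markov's inequality, $B$ fails on a given cohort with probability at
most $e^{1/3-I(B)}\le2e^{-I(B)}$. Suppose it passes on each of
$\Pi_0,\dots,\Pi_{T-1}$. If the archive agrees with $\Pi_{s-1}$ on $B$ at the
start of round $s\le T$, then $B\subseteq G_s$, and the next archive agrees with
$\Pi_s$ on $B$. The hypothesis holds for $s=1$, so induction and a union bound
finish the proof.

(ii) Use scripts $u=(k_s,\eta_s)_{s\le T}$ as in Appendix~\ref{app:power}, now
with $k_s\in\{0,\dots,K\}$ and weights $\gamma_u=\{4(K+1)\}^{-T}$. These weights
sum to one. In a scripted campaign the announced index is $\min\{k_s,K_s\}$, and
we extend the analyst's rule so that $B_s\subseteq U_s$ always.

In such a campaign, the archive given the history is a Poisson process with
intensity $\lambda P$. This holds initially. If it holds in round $s$, note that
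$U_s$ is determined by the history. The next archive consists of the old
archive outside $U_s$ and of $\Pi_s$ inside $U_s$. These two pieces are
independent of the complementary pieces, which contain everything newly
revealed, and together they form a Poisson process with intensity $\lambda P$.

Since $B_s\subseteq U_s$, the value $\xi(B_s)$ is determined by the next
history. Hence $M_u=\exp(\sum_{s\le T}\eta_s\xi(B_s))$ has mean at most one.
With probability at least $1-\delta$, we have $M_u\le1/(\delta\gamma_u)$ for all
$u$. Take the actual announced indices, and let $\eta_s=1$ exactly when $B_s$ is
$\varepsilon$-good and $B_s\not\subseteq G_s$. Such a $B_s$ fails, so
\[
\sum_{s\le T}\eta_sI(B_s)\le T\Bigl(\frac13+\log\bigl(4(K+1)\bigr)\Bigr)
+\log\frac1\delta .
\]
Since $4e^{1/3}<6$, the claim follows.
\end{proof}

\end{document}
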